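\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1, #2\right\rangle}

\title{Optimal Sparse Approximation of the Mean via Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel classifier is an average over its training sample, and it is cheap to evaluate only if a few terms can stand in for the rest. We determine how many terms are needed, for every sample and in every norm. Up to constants, the answer is the size of the largest subset of the sample that can be shattered at the scale of the permitted error. This is a sharp, dimension free form of Carath\'eodory's theorem, and a single polynomial time algorithm attains it. It follows that in every normed space, sparse convex combinations approximate a convex hull at least as fast as its entropy numbers decay.
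\end{abstract}

\section{Introduction}

Given a sample $\{(x_i,y_i)\}_{i=1}^n$ and a kernel $K$, consider the score
$$
f(x)=\sum_{i=1}^n \alpha_i y_i K(x_i,x),\qquad \alpha_i\ge 0,\quad \sum_{i=1}^n\alpha_i=1 .
$$
Van Rooyen, Menon and Williamson \cite{vRMW} showed that equal weights give a classifier that is immune to symmetric label noise. Its drawback is that every example is needed at test time. They therefore sought a sparse approximation method that adapts to the complexity of the sample. They proved that an orthonormal sample needs order $1/\epsilon^2$ terms for error $\epsilon$, and that a well clustered sample needs fewer.

What \emph{is} the complexity of a sample? Clustering is one reason for an average to be compressible. Low dimension, a decaying spectrum and small discrepancy are others. Each has its own algorithm, and most of these need a Hilbert norm, although the error that matters for a classifier is the supremum distance between scores.

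We show that there is only one obstruction to sparsity. Let $S$ be a bounded subset of any normed space. Let $\dim_\epsilon(S)$ be the size of the largest subset of $S$ such that, however it is split in two, the convex hulls of the parts are more than $\epsilon$ apart. Let $\mathrm{sp}_\epsilon(S)$ be the least $k$ such that every weighted average of points of $S$ can be approximated to error $\epsilon$ by a weighted average of $k$ of its own terms. Our main result is that for all $\epsilon>0$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:main}
\frac{\delta}{2}\,\dim_{(1+\delta)\epsilon}(S)\ \le\ \mathrm{sp}_\epsilon(S)\ \le\ C\log\left(\frac{2}{\delta}\right)\dim_{\epsilon/(1+\delta)}(S).
\end{equation}
Here and below $C$ denotes a universal constant, which may change between statements. The size of the sample, its diameter, the ambient dimension and the geometry of the norm do not appear, even in a logarithm. The paper proceeds as follows:

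\begin{itemize}
\item We prove (\ref{eq:main}), with a randomized polynomial time algorithm for the upper bound (theorems \ref{thm:lower} and \ref{thm:main}).
\item We prove a converse to Maurey's empirical method. If $2^k$ balls of radius $\epsilon$ cover the convex hull of $S$, then $Ck$ terms give error $17\epsilon$, in any norm (corollary \ref{cor:entropy}).
\item We show that on every sample of size $n$, the algorithm matches the best possible guarantee for $k$ terms, up to a constant factor, using $Ck\log(2n/k)$ terms (theorem \ref{thm:all}).
\item In Hilbert space we express the optimal error through Kolmogorov widths, and obtain a spectral bound for positive weights (section \ref{sec:hilbert}).
\item We show that label noise changes the required sparsity by at most a constant factor, and that shattering also determines the number of support vectors a large margin classifier needs (section \ref{sec:together}).
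\end{itemize}
Proofs are deferred to appendix \ref{sec:proofs}.

\section{Background Ideas}

Let $S$ be a bounded subset of a real vector space with a seminorm $\norm{\cdot}$, and let $\co(S)$ be its convex hull. A \emph{weight function} $\alpha$ is a finitely supported probability distribution on $S$. It is \emph{$k$-sparse} if its support has at most $k$ elements. Its \emph{mean}, and its variational distance to another weight function $\beta$, are
$$
\Phi(\alpha):=\sum_{\omega}\alpha(\omega)\,\omega
\quad\text{and}\quad
V(\alpha,\beta):=\frac12\sum_\omega|\alpha(\omega)-\beta(\omega)| .
$$
Define
$$
\Err_k(S):=\sup_\alpha\ \inf_{\beta\ k\text{-sparse}}\norm{\Phi(\alpha)-\Phi(\beta)}
\quad\text{and}\quad
\Err^*_k(S):=\sup_{T\subseteq S}\Err_k(T).
$$
Equivalently, $\Err_k^*$ is obtained by requiring the support of $\beta$ to lie in that of $\alpha$. It is thus the best guarantee available to any method that discards some terms of an average and reweights the rest. We have $\mathrm{sp}_\epsilon(S)=\min\{k:\Err_k^*(S)\le\epsilon\}$.

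For kernel classifiers, $K(x,x')=\ip{\phi(x)}{\phi(x')}$ for a feature map $\phi$ into the unit ball of a Hilbert space $\Hilbert$, and $S=\{y_i\phi(x_i)\}_{i=1}^n$. Two seminorms are of interest, the Hilbert norm and
$$
\norm{\omega}_\infty:=\sup_x|\ip{\omega}{\phi(x)}|\le\norm{\omega}_\Hilbert .
$$
Other choices of $S$ and of the seminorm cover voting classifiers, shallow neural networks, mixtures of densities and quadrature rules.

\section{Why Shattering?}

An average is hard to compress when every change to its weights is visible in the mean. The following definition measures this.

\begin{definition}
The \emph{gap} of a finite set $T$ is
$$
\gap(T):=\min_{B\subseteq T}\mathrm{dist}\big(\co(B),\co(T\setminus B)\big),
$$
where the distance to the empty set is infinite. For $d\ge1$, let $\gamma_d(S)$ be the supremum of $\gap(T)$ over $T\subseteq S$ with $d+1$ elements, or $0$ if there are none.
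\end{definition}
Passing to a subset of $T$ cannot decrease the gap. Hence $\gamma_1(S)\ge\gamma_2(S)\ge\cdots$, and $\gamma_1(S)$ is the diameter of $S$. Furthermore $\dim_\epsilon(S)\le d$ if and only if $\gamma_d(S)\le\epsilon$. Splitting $a\in\RR^T$ into its positive and negative parts gives
\begin{equation}\label{eq:gap}
\Big\lVert\sum_{\omega\in T}a(\omega)\,\omega\Big\rVert\ \ge\ \frac12\,\gap(T)\norm{a}_1
\quad\text{whenever}\quad\sum_{\omega\in T}a(\omega)=0 .
\end{equation}

\subsection{Relation to Margins}

By the Hahn--Banach theorem, $\gap(T)\ge2\Gamma$ exactly when every labelling of $T$ is realized with margin $\Gamma$ by an affine function whose linear part has dual norm at most one. So $\dim_\epsilon$ is a fat-shattering dimension \cite{KS,MS}. This quantity is normally used to bound the number of random examples needed for learning. Here it counts the terms that must be kept.

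The choice of seminorm matters. If $K(x,x')$ is $1$ for $x=x'$ and $0$ otherwise, then $d+1$ feature vectors have a gap of order $1/\sqrt d$ in the Hilbert norm, but of order $1/d$ in $\norm{\cdot}_\infty$.

\subsection{Relation to the Theorems of Radon and Carath\'eodory}

For $S\subseteq\RR^p$, Radon's theorem says that $\dim_0(S)\le p+1$, and Carath\'eodory's theorem says that $\mathrm{sp}_0(S)\le p+1$. The usual proof of the second applies the first repeatedly, removing one point at a time. At a positive scale this argument fails, because every removal moves the mean and the errors add up. The content of (\ref{eq:main}) is that this accumulation can be avoided.

\subsection{Relation to Covering Numbers and Widths}

The \emph{entropy number} $e_d(\co(S))$ is the infimum of the radii for which $2^d$ balls cover $\co(S)$. The \emph{Kolmogorov width} $w_d(S)$ is the infimum of $\sup_{\omega\in S}\mathrm{dist}(\omega,A)$ over affine subspaces $A$ of dimension at most $d$.

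\begin{lemma}\label{lem:entropy}
For every seminorm and all $d\ge1$, $\gamma_d(S)\le16\,e_d(\co(S))$.
\end{lemma}

\begin{lemma}\label{lem:width}
For every finite subset $S$ of a Hilbert space and all $d\ge 1$,
$$
\gamma_{2d}(S)\le\frac{4\,w_d(S)}{\sqrt d}
\quad\text{and}\quad
w_{2d}(S)\le\sqrt{2d}\,\gamma_d(S).
$$
The second bound is achieved by the affine hull of at most $2d+1$ points of $S$.
\end{lemma}

\section{Sparse Approximation in Any Norm}

\subsection{A Lower Bound for Every Sample}

The orthonormal example of \cite{vRMW} is one case of a general obstruction.

\begin{theorem}\label{thm:lower}
For all $S$ and all $k,d\ge1$,
$$
\Err_k^*(S)\ge\left(1-\frac{k}{d+1}\right)\gamma_d(S).
$$
\end{theorem}
The hard target is the unweighted mean of a set with large gap.

\subsection{Sparse Approximation via Peeling and Thinning}

\begin{theorem}[Shattering Determines Sparsity]\label{thm:main}
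For all $S$ and all integers $d,r\ge1$,
$$
\Err^*_{40rd}(S)\le\left(1+300\cdot0.95^{\,r}\right)\gamma_d(S).
$$
Furthermore, given a weight function $\alpha$ and a positive $\epsilon\ge\gamma_d(S)$, algorithm 1 finds a $40rd$-sparse $\beta$ on the support of $\alpha$ with
$$
\norm{\Phi(\alpha)-\Phi(\beta)}\le(1+300\cdot0.95^{\,r})\,\epsilon .
$$
It solves $O(r+\log(2+D/\epsilon))$ convex programs in expectation, where $D$ is the diameter of the support of $\alpha$.
\end{theorem}
Theorems \ref{thm:lower} and \ref{thm:main} give (\ref{eq:main}), on taking $r$ of order $\log(2/\delta)$. Taking $r=1$ gives, for $k\ge40$,
$$
\tfrac12\,\gamma_{2k}(S)\le\Err_k^*(S)\le300\,\gamma_{\lfloor k/40\rfloor}(S).
$$
The leading constant $1$ in theorem \ref{thm:main} is optimal, since the standard basis of $\ell_1$ has $\gamma_d=\Err^*_k=2$ for all $d$ and $k$. We have not tried to optimize the other constants.

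The algorithm has two steps. In both lemmas below, $\epsilon>0$ and $\gamma_d(S)\le\epsilon$. A random sub-sample of size $O(d)$ need not approximate the mean, however it is reweighted. The first step shows that it does approximate a \emph{piece} of the mean, carrying one twentieth of the weight.

\begin{lemma}[Peeling]\label{lem:peel}
Draw $40d$ points independently from a weight function $\alpha$. With probability at least $1-2^{-9}$, there is a weight function $\nu\le20\alpha$, and a weight function $\hat\nu$ on the drawn points, with $\norm{\Phi(\nu)-\Phi(\hat\nu)}\le\epsilon$.
\end{lemma}
Repeated peeling writes $\alpha$ as a mixture of pieces with geometrically decreasing weights. The errors on the pieces are averaged rather than added. However, the number of pieces grows with $\log(D/\epsilon)$. The second step removes this factor. It charges for the weight placed on a random half of the points, and lets the weights respond.

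\begin{lemma}[Thinning]\label{lem:thin}
Let $\beta$ be a weight function and let $F\subseteq S$ have $M\ge40d$ elements. For each $\omega\in F$ fix a closed interval $I_\omega\subseteq[0,\infty)$ containing $\beta(\omega)$. Let $B$ be a uniformly random subset of $F$, and let $\beta'$ minimize
\begin{equation}\label{eq:thin}
\norm{\Phi(\beta')-\Phi(\beta)}+2\epsilon\,\beta'(B)
\end{equation}
over weight functions that agree with $\beta$ outside $F$ and have $\beta'(\omega)\in I_\omega$ on $F$. Then
$$
\norm{\Phi(\beta')-\Phi(\beta)}\le2\epsilon\,V(\beta,\beta').
$$
With probability at least $1-2^{-10}$, fewer than $0.9M$ points $\omega\in F$ have $\beta'(\omega)$ in the interior of $I_\omega$.
\end{lemma}
To \emph{thin} $\beta$, apply the lemma with $F$ the support of $\beta$ and $I_\omega=[0,\infty)$, redrawing $B$ until the support has fewer than $0.9M$ points. We merge the pieces starting from the lightest, thinning as we go. The cost of each thinning is then discounted by the weight of the pieces involved.

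\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Peeling and Thinning.}

\textbf{Input:} a weight function $\alpha_0=\alpha$, integers $d,r\ge1$ and a scale $\epsilon>0$.

\textbf{Initialization:} $m=40d$ and $J=r+\lceil20\log\max(1,D/\epsilon)\rceil$.
\begin{enumerate}
\item For $j=0,\dots,J-1$: draw $m$ points from $\alpha_j$. Minimize $\norm{\Phi(\nu_j)-\Phi(\hat\nu_j)}$ over weight functions $\nu_j\le20\alpha_j$ and $\hat\nu_j$ on the drawn points. Redraw until the minimum is at most $\epsilon$. Set $\alpha_{j+1}=(\alpha_j-0.05\,\nu_j)/0.95$.
\item Let $\beta_J$ be a point mass in the support of $\alpha$.
\item For $j=J-1,\dots,0$: set $\beta_j=0.05\,\hat\nu_j+0.95\,\beta_{j+1}$. If $j\ge r-1$, thin $\beta_j$ until it is $m$-sparse.
\end{enumerate}
\textbf{Output:} $\beta_0$.
\end{minipage}}
\end{center}

The programs need only be solved approximately, so the algorithm runs in polynomial time whenever the seminorm can be evaluated in polynomial time (appendix \ref{sec:mainproof}). It is not necessary to know $\gamma_d(S)$. One can try a geometric grid of scales $\epsilon$ down to any desired precision, cap the number of redraws, and keep the most accurate output.

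\subsection{A Converse to Maurey's Method}

Maurey's empirical method \cite{Pisier} bounds the covering numbers of a convex hull by first finding sparse approximations and then counting them. Theorem \ref{thm:main} and lemma \ref{lem:entropy}, with $r$ a large constant, reverse the implication.

\begin{corollary}\label{cor:entropy}
For every bounded subset $S$ of every normed space, and all $k\ge1$,
$$
\Err^*_{Ck}(S)\le17\,e_k(\co(S)).
$$
\end{corollary}
This includes $L_1$ and $L_\infty$, where random sampling gives no dimension free rate. For example, if the mixtures of a family of densities can be covered by $2^k$ balls of radius $\epsilon$ in variational distance, then every such mixture can be approximated to error $17\epsilon$ with $Ck$ components.

\subsection{Competing with Every Method}

A method might also use points of $S$ to which the target gives no weight. The best guarantee is then $\Err_k(S)$. This freedom is worth at most a logarithmic factor in sparsity.

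\begin{theorem}\label{thm:all}
If $S$ has $n$ elements, $k\le n$ and $d>2k\log_2(52n/k)$, then $\gamma_d(S)\le16\,\Err_k(S)$. Consequently, for all $k'\ge Ck\log(2n/k)$,
$$
\Err^*_{k'}(S)\le17\,\Err_k(S).
$$
\end{theorem}
So any bound that holds for all targets in $\co(S)$, whatever structure it exploits and whatever its computational cost, is inherited by algorithm 1 up to these factors.

The logarithm cannot be dropped. Divide the standard basis of $\ell_1^{kb}$ into $k$ blocks of even size $b$, and add to each block a $\frac1{20}$-net of its convex hull. The resulting set has $n\le kC^b$ and $\Err_k\le\frac1{20}$, whereas $\Err^*_{kb/2}\ge1$ by theorem \ref{thm:lower}.

\subsection{Approximation in Hilbert Space}\label{sec:hilbert}

Combining lemma \ref{lem:width} with theorems \ref{thm:lower} and \ref{thm:main} makes the optimal error explicit.

\begin{corollary}\label{cor:hilbert}
For every finite subset $S$ of a Hilbert space and all $k\ge1$,
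$$
\Err_k^*(S)\ge\frac{w_{4k}(S)}{4\sqrt k}
\quad\text{and}\quad
\Err^*_{80k}(S)\le\frac{1200\,w_k(S)}{\sqrt k}.
$$
\end{corollary}
Rescaling the points gives a bound that depends only on the spectrum of the target.

\begin{theorem}\label{thm:spectral}
Let $\alpha$ be a weight function on a Hilbert space, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance operator. For all $k\ge1$ there is an $80k$-sparse $\beta$ on the support of $\alpha$ with
$$
\norm{\Phi(\alpha)-\Phi(\beta)}^2\le\frac Ck\sum_{j\ge k}\lambda_j .
$$
\end{theorem}

\subsection{Extension to Equal Weights}

One may want the approximation to be a mean classifier itself. Thinning can also be used to round the weights.

\begin{theorem}\label{thm:equal}
For every seminorm, weight function $\alpha$ on $S$ and $k\ge1$, there are $\omega_1,\dots,\omega_k$ in the support of $\alpha$, not necessarily distinct, with
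$$
\Big\lVert\Phi(\alpha)-\frac1k\sum_{i=1}^k\omega_i\Big\rVert\le\frac Ck\sum_{j=1}^k\gamma_j(S).
$$
\end{theorem}
If $\gamma_j(S)$ is of order $j^{-a}$ with $0\le a<1$, this matches theorem \ref{thm:lower}, and equal weights cost only a factor depending on $a$. We do not claim that the bound is tight for faster decay.

\subsection{Comparisons with Previous Work}

\subsubsection{Random and Clustered Sub-Sampling}

Maurey's argument gives error of order $k^{1/p-1}$ in spaces of type $p$ \cite{Pisier}. Bruck \cite{Bruck} showed that $\Err_k^*$ of a unit ball tends to zero exactly when the space does not contain almost isometric copies of $\ell_1^n$ for all $n$. Equation (\ref{eq:main}) is a quantitative counterpart for an arbitrary set at a single scale. Dimension free versions of other theorems of convexity appear in \cite{ABMT}.

In Hilbert space, clustered sub-sampling \cite{Makovoz,vRMW} has error of order $D^*(S,k)/\sqrt k$ with $2k$ terms, where $D^*(S,k)$ is the smallest diameter of a partition into $k$ parts. Since $w_k(S)\le D^*(S,k)$, corollary \ref{cor:hilbert} contains this bound up to constants. It can be far smaller. For the Gaussian kernel on $[0,1]^p$, the cluster diameter is of order $k^{-1/p}$, while the widths decay faster than any power of $k$.

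\subsubsection{Discrepancy}

The closest general results come from discrepancy theory, which underlies kernel coresets \cite{PT} and kernel thinning \cite{DM}. Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT} characterize partial colourings in any norm by a volume bound, and hereditary discrepancy to within a logarithmic factor. Reis and Rothvoss \cite{RR} reduce the approximate Carath\'eodory problem to vector balancing. The standard route from discrepancy to sparsity halves the sample repeatedly and sums the errors over all sizes between $n$ and $k$. Peeling replaces this sum by a single term, which is what allows matching bounds for every $S$.

Several of our ingredients have precedents. Eldan and Singh \cite{ES} obtain partial colourings by optimizing a random linear objective, an idea we use in thinning. Our use of the Sauer--Shelah lemma follows Elton \cite{Elton}. The proof of the peeling lemma uses the double sampling argument for $\epsilon$-nets \cite{HW}.

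\subsubsection{Greedy Methods and Kernel Quadrature}

Li and Siegel \cite{LS} bound the error of the orthogonal greedy algorithm by entropy numbers of the symmetric convex hull, and \cite{GKQ} gives entropy bounds for greedy kernel quadrature. These approximation results concern Hilbert space and allow arbitrary real weights. Corollary \ref{cor:entropy} holds in every norm with convex weights. It makes no claim about herding \cite{CWS} itself.

For real weights, a bound of the form in theorem \ref{thm:spectral} follows from the work of Dolbeault, Krieg and Ullrich \cite{DKU}. For convex weights, Hayakawa, Oberhauser and Lyons \cite{HOL} bound the squared error in terms of the eigenvalue tail, without the factor $1/k$. Hayakawa \cite{Hay} studies convex weights on an independent random pool.

\section{Tying it Together: Noise, Margins and Sparsity}\label{sec:together}

Let $U=\{\phi(x_i)\}_{i=1}^n$ and $S=\{y_i\phi(x_i)\}_{i=1}^n$. It was observed in \cite{vRMW} that label noise can split clusters and so weaken the guarantee for sub-sampling. The effect on the optimal sparsity is small. Among any $2d+1$ points of $S$, some $d+1$ lie in $U$ or in $-U$, and the same holds with $S$ and $U$ exchanged. Therefore, for every labelling,
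\begin{equation}\label{eq:labels}
\gamma_{2d}(S)\le\gamma_d(U)\quad\text{and}\quad\gamma_{2d}(U)\le\gamma_d(S).
\end{equation}
Up to the constants in (\ref{eq:main}), the required sparsity is a property of the unlabelled instances.

\begin{corollary}\label{cor:noise}
Draw $n$ examples independently from $P$, and flip each label independently with probability $\sigma<\frac12$. Let $f_P(x')=\EE_{(x,y)\sim P}\,yK(x,x')$, and measure gaps in $\norm{\cdot}_\infty$. With probability at least $1-\delta$, for every $d$ the noisy sample mean has a $Cd$-sparse approximation whose score $\tilde f$ satisfies
$$
P\big(y\tilde f(x)\le0\big)\le P\big(yf_P(x)\le\Delta\big),
$$
where
$$
\Delta=\frac{1}{1-2\sigma}\left(\frac2{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}{n}}+2\gamma_d(U)\right).
$$
\end{corollary}

Shattering also governs sparsity when the classifier has arbitrary real coefficients and only its predictions have to be kept. Say that $f(x)=\ip{\omega}{\phi(x)}+b$ has \emph{norm} $\norm{\omega}_\Hilbert$, and has \emph{$k$ support vectors} in a set if $\omega$ lies in the span of $k$ elements of that set.

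\begin{theorem}\label{thm:sv}
Measure gaps in the Hilbert norm, and let $d\ge1$.
\begin{enumerate}
\item For every $f$ of norm at most one there is an $\tilde f$ of norm at most one, with at most $4d$ support vectors in $U$, such that $|f(x_i)-\tilde f(x_i)|\le\gamma_d(U)$ for all $i$.
\item If $\gamma_d(U)>0$, there is a labelled subset $T\subseteq U$, separable with margin $\gamma_d(U)/2$, on which every correct classifier with support vectors in $T$ needs at least $\lfloor(d+1)/10\rfloor$ of them.
\end{enumerate}
\end{theorem}
Cotter, Shalev-Shwartz and Srebro \cite{CSS} showed that order $1/\Gamma^2$ support vectors are sufficient at margin $\Gamma$, and necessary in the worst case. Theorem \ref{thm:sv} replaces this by the right quantity for each sample. Its first part uses residual greedy selection, as analysed in \cite{WSH}.

\section{Conclusion}

The averages over a sample can all be made sparse exactly when no large part of the sample can be shattered. The statement holds in every norm, the two scales agree to within a factor arbitrarily close to one, and the sparse average can be found by convex optimization. Our constants are large, and we have not studied the practical performance of the algorithm.

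\appendix

\section{Proofs of Results in the Main Text}\label{sec:proofs}

We use the Sauer--Shelah lemma \cite{Sauer,Shelah}: if a subset of $\{-1,1\}^m$ has more than $\sum_{i\le d}\binom mi$ elements, then it takes all $2^{d+1}$ patterns on some $d+1$ coordinates. We also use $\sum_{i\le pm}\binom mi\le2^{h(p)m}$ for $p\le\frac12$, where $h$ is the binary entropy. Note that $h(1/10)<0.47$ and $h(1/40)<0.17$.

\subsection{Proof of Lemma \ref{lem:entropy}}

We first record a fact that is used again for theorem \ref{thm:all}.

\begin{lemma}\label{lem:ball}
Let $T$ have $d+1$ elements and gap $\gamma>0$. If $N$ balls of radius $\rho$ cover $\{v\in\co(T)-\co(T):\norm v\le\gamma\}$, then $N\ge(\gamma/2\rho)^d$.
\end{lemma}
\begin{proof}
By (\ref{eq:gap}), $W=\mathrm{span}(T-T)$ has dimension $d$ and the seminorm is a norm on $W$. Every $v\in W$ equals $\sum a(\omega)\omega$ with $\sum a(\omega)=0$. If $\norm v\le\gamma$ then $\norm a_1\le2$, so $v\in\co(T)-\co(T)$. The covered set is therefore the ball of radius $\gamma$ in $W$. The part of $W$ in each covering ball lies in a ball of $W$ of radius $2\rho$. Comparing volumes in $W$ gives the claim.
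\end{proof}

\begin{proof}[Proof of lemma \ref{lem:entropy}]
Suppose $2^d$ balls of radius $\rho$ cover $\co(S)$. Then $4^d$ balls of radius $2\rho$ cover $\co(S)-\co(S)$. For $T\subseteq S$ with $d+1$ elements and gap $\gamma>0$, lemma \ref{lem:ball} gives $4^d\ge(\gamma/4\rho)^d$, that is, $\gamma\le16\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

\begin{proof}
For the first bound, take $T=\{\omega_1,\dots,\omega_{2d+1}\}\subseteq S$ and $w>w_d(S)$. Write $\omega_i=p_i+q_i$, where the $p_i$ lie in an affine subspace of dimension at most $d$ and $\norm{q_i}\le w$. The subspace
$$
\Big\{a\in\RR^{2d+1}:\sum a_i=0,\ \sum a_ip_i=0\Big\}
$$
has dimension at least $d$. Let $\Pi$ be the orthogonal projection onto it, let $s$ be a uniform sign vector and put $a=\Pi s$. With $G$ the Gram matrix of the $q_i$,
$$
\EE\norm a_1\ge\EE\ip{s}{\Pi s}\ge d,
\qquad
\EE\Big\lVert\sum a_i\omega_i\Big\rVert^2=\mathrm{tr}(\Pi G\Pi)\le\mathrm{tr}\,G\le3dw^2 .
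$$
Taking expectations in (\ref{eq:gap}) gives $\gap(T)\le2\sqrt3\,w/\sqrt d$.

For the second bound we may assume that the affine hull of $S$ has dimension greater than $2d$, since otherwise $2d+1$ points span it. Choose $T=\{\omega_1,\dots,\omega_M\}\subseteq S$, $M=2d+1$, spanning a simplex of maximal volume. Let $R>0$ be the largest distance from a point of $S$ to the affine hull of $T$. Each vertex is at distance at least $R$ from the affine hull of the others, or else exchanging it for the farthest point would increase the volume. So the barycentric coordinates $b_1,\dots,b_M$, viewed as affine functions on the affine hull of $T$, have gradients of norm at most $1/R$.

For a uniform sign vector $s$, the function $g_s=\sum s_ib_i$ satisfies $g_s(\omega_i)=s_i$ and $\EE\norm{\nabla g_s}^2\le M/R^2$. By Markov's inequality, more than $2^{M-1}=\sum_{i\le d}\binom Mi$ sign vectors have $\norm{\nabla g_s}^2\le2M/R^2$. By the Sauer--Shelah lemma they take all patterns on some $d+1$ vertices. These vertices have gap at least $2R/\sqrt{2M}\ge R/\sqrt{2d}$. Hence $R\le\sqrt{2d}\,\gamma_d(S)$.
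\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\alpha$ be uniform on a set $T\subseteq S$ with $d+1$ elements. Every $k$-sparse $\beta$ on $T$ has $V(\alpha,\beta)\ge1-k/(d+1)$. By (\ref{eq:gap}), $\norm{\Phi(\alpha)-\Phi(\beta)}\ge\gap(T)V(\alpha,\beta)$. Take the supremum over $T$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:peel} and \ref{lem:thin}}

Both proofs rest on the fact that random labels cannot be separated, even after a tenth of the points are discarded. Let $z_1,\dots,z_m\in S$, with repetitions allowed. Call $s\in\{-1,1\}^m$ \emph{separable on} a set of indices $I$ if
$$
\mathrm{dist}\big(\co\{z_i:i\in I,\ s_i=1\},\ \co\{z_i:i\in I,\ s_i=-1\}\big)>\epsilon .
$$

\begin{lemma}\label{lem:count}
Let $\gamma_d(S)\le\epsilon$ and $m\ge40d$. The probability that a uniform sign vector is separable on some $I$ with $|I|\ge0.9m$ is at most $2^{-m/4}\le2^{-10}$.
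\end{lemma}
\begin{proof}
Fix $I$. If the patterns that are separable on $I$ took all values on some $d+1$ indices, the corresponding points would be distinct and have gap greater than $\epsilon$. This is impossible. By the Sauer--Shelah lemma there are therefore at most $2^{h(1/40)m}$ such patterns. Each extends to at most $2^{m/10}$ sign vectors, and there are at most $2^{h(1/10)m}$ choices of $I$. The total is less than $2^{(0.17+0.1+0.47)m}<2^{3m/4}$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:peel}]
Let $m=40d$, let $X_1,\dots,X_m$ be the drawn points, and let $Z$ be the set of means of weight functions $\nu\le20\alpha$. Let $p$ be the probability that the polytopes $Z$ and $\co\{X_i\}$ are more than $\epsilon$ apart.

On this event, the Hahn--Banach theorem gives a linear functional $g$ with $|g(\cdot)|\le\norm{\cdot}$ such that
$$
g(X_i)>t+\epsilon\ \text{ for all } i,\qquad\text{where } t=\max_{z\in Z}g(z).
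$$
We have $\alpha(g>t)<\frac1{20}$. Otherwise, conditioning $\alpha$ on $\{g>t\}$ would give a $\nu\le20\alpha$ with $g(\Phi(\nu))>t$. Now draw a second independent sample $X'_1,\dots,X'_m$ from $\alpha$. By Markov's inequality, with conditional probability at least $\frac12$, at least $0.9m$ indices satisfy $g(X'_i)\le t$. Call this set of indices $I$.

Let $s$ be an independent uniform sign vector. Put $z_i=X_i$ if $s_i=1$ and $z_i=X'_i$ otherwise. When both events above occur, $g$ shows that $s$ is separable on $I$. This has probability at least $p/2$. On the other hand, the law of $(z_1,\dots,z_m)$ given $s$ does not depend on $s$, so the two are independent. Lemma \ref{lem:count} gives $p/2\le2^{-10}$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:thin}]
Since $\beta$ is feasible in (\ref{eq:thin}),
$$
\norm{\Phi(\beta')-\Phi(\beta)}\le2\epsilon\big(\beta(B)-\beta'(B)\big)\le2\epsilon\,V(\beta,\beta').
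$$
Let $I$ be the set of $\omega\in F$ with $\beta'(\omega)$ in the interior of $I_\omega$. Suppose there are weight functions $p$ on $I\cap B$ and $q$ on $I\setminus B$ with $\norm{\Phi(p)-\Phi(q)}\le\epsilon$. For small $t>0$, $\beta'+t(q-p)$ is feasible. This change raises the first term of (\ref{eq:thin}) by at most $t\epsilon$ and lowers the second by $2t\epsilon$, contradicting optimality. So the sign vector that records membership of $B$ is separable on $I$. By lemma \ref{lem:count}, $|I|<0.9M$ with probability at least $1-2^{-10}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Since $\nu_j\le20\alpha_j$, each $\alpha_{j+1}$ is a weight function on the support of $\alpha$, and
$$
\alpha_j=0.05\,\nu_j+0.95\,\alpha_{j+1}.
$$
For $j\ge r-1$, $\beta_{j+1}$ is $m$-sparse, so $\beta_j$ is $2m$-sparse before thinning. Thinning is applied only to supports of more than $m=40d$ points, as lemma \ref{lem:thin} requires. Since $0.9^7<\frac12$, at most seven thinnings are needed, and together they move the mean by at most $14\epsilon$. Each of the last $r-1$ stages adds at most $m$ points. Hence $\beta_0$ is $rm$-sparse.

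Let $\eta_j=\norm{\Phi(\alpha_j)-\Phi(\beta_j)}$. Then $\eta_J\le D$ and
$$
\eta_j\le0.05\,\epsilon+0.95\,\eta_{j+1}+
\begin{cases}14\epsilon,& j\ge r-1,\\ 0,& j<r-1.\end{cases}
$$
The choice of $J$ ensures $0.95^JD\le0.95^r\epsilon$. Unrolling the recursion,
$$
\eta_0\le\epsilon+14\epsilon\sum_{j\ge r-1}0.95^{\,j}+0.95^JD
\le\epsilon+280\cdot0.95^{\,r-1}\epsilon+0.95^{\,r}\epsilon
\le(1+296\cdot0.95^{\,r})\,\epsilon .
$$
Every draw succeeds with probability at least $\frac12$, so at most $16J$ programs are solved in expectation. Letting $\epsilon$ decrease to $\gamma_d(S)$ gives the bound on $\Err^*_{40rd}(S)$.
\end{proof}

\paragraph{Inexact solutions.} Suppose that each program returns a feasible point whose value is within $\xi$ of optimal. In step 1, accept values up to $\epsilon+\xi$. When thinning, let $I=\{\omega:\beta'(\omega)>2\xi/\epsilon\}$. The exchange in the proof of lemma \ref{lem:thin} is now feasible with $t=2\xi/\epsilon$ and would gain $2\xi$, so the signs are still separable on $I$. Move all weight outside $I$ to a point of $I$. This shifts the mean by at most $4mD\xi/\epsilon$. The total added error is at most $\xi+140(\xi+4mD\xi/\epsilon)$. This fits in the remaining slack $4\cdot0.95^{\,r}\epsilon$ for some $\xi$ with $\log(\epsilon/\xi)=O(J+\log m)$. Each program minimizes a Lipschitz convex function over an explicit polytope, and the ellipsoid method reaches this accuracy in polynomial time \cite{GLS}.

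\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
Suppose $T\subseteq S$ has $d+1$ elements and gap $\gamma>16\,\Err_k(S)$. Let $v\in\co(T)-\co(T)$ with $\norm v\le\gamma$. Approximating both terms of the difference shows that $v$ is within $\gamma/8$ of a vector $v'$ in the span of two $k$-element subsets of $S$. Furthermore $\norm{v'}\le9\gamma/8$.

There are at most $\binom nk^2$ such spans, each of dimension at most $2k$. By the standard volume bound, the ball of radius $9\gamma/8$ in each has a $\gamma/8$-net with at most $19^{2k}$ points. So all such $v$ are covered by $\binom nk^219^{2k}\le(52n/k)^{2k}$ balls of radius $\gamma/4$. Lemma \ref{lem:ball} gives $2^d\le(52n/k)^{2k}$, contrary to the assumption on $d$. The second claim follows from theorem \ref{thm:main}, with $r$ a constant for which $300\cdot0.95^{\,r}\le\frac1{16}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectral}}

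\begin{proof}
Translate so that $\Phi(\alpha)=0$. Let $W$ be the span of the top $k-1$ eigenvectors, let $\rho(\omega)=\mathrm{dist}(\omega,W)$ and let $\bar\rho=\EE_{\omega\sim\alpha}\rho(\omega)$. Then $\bar\rho^2\le\sum_{j\ge k}\lambda_j$. If $\bar\rho=0$, the claim is Carath\'eodory's theorem. Otherwise put
$$
\eta=\frac{2400\,\bar\rho}{\sqrt k},\qquad
u(\omega)=\frac{\rho(\omega)+\bar\rho}{2\bar\rho},\qquad
\omega'=\frac{(\omega,2\eta)}{u(\omega)}\in\Hilbert\oplus\RR .
$$
The weights $u(\omega)\alpha(\omega)$ sum to one, and under them the points $\omega'$ have mean $(0,2\eta)$. Each $\omega'$ is within $2\bar\rho$ of $W\oplus\RR$, which has dimension at most $k$. By corollary \ref{cor:hilbert}, some $80k$-sparse weights $\beta'$ approximate $(0,2\eta)$ to error $\eta$. The two coordinates give
$$
\Big\lVert\sum_\omega\frac{\beta'(\omega)}{u(\omega)}\,\omega\Big\rVert\le\eta
\quad\text{and}\quad
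c:=\sum_\omega\frac{\beta'(\omega)}{u(\omega)}\ge\frac12 .
$$
So $\beta=\beta'/(cu)$ is a weight function with $\norm{\Phi(\beta)}\le2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equal}}

\begin{proof}
Write $\gamma_j=\gamma_j(S)$ and $G=\sum_{j\le k}\gamma_j$. As $\gamma_1$ is the diameter, we may assume $k\ge40$ and $\gamma_1>0$. Theorem \ref{thm:main} gives a $k$-sparse $\beta$ with error at most $300\gamma_{\lfloor k/40\rfloor}\le CG/k$. It remains to round its weights to multiples of $1/k$.

In round $t$, let $F$ be the set of points with $k\beta(\omega)\notin\mathbb Z$, and let $M_t=|F|$. If $M_t\ge40$, apply lemma \ref{lem:thin} with
$$
d_t=\lfloor M_t/40\rfloor,\qquad
\epsilon_t=\gamma_{d_t}+\gamma_1/k,\qquad
I_\omega=\left[\frac{\lfloor k\beta(\omega)\rfloor}{k},\frac{\lceil k\beta(\omega)\rceil}{k}\right].
$$
For some choice of $B$ this gives $M_{t+1}<0.9M_t$, and it moves the mean by at most $\epsilon_tM_t/k$. We have $\sum_tM_t\le10k$ and
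$$
M_t\gamma_{d_t}\le80\,d_t\gamma_{d_t}\le160\sum_{d_t/2<j\le d_t}\gamma_j .
$$
An index $j$ occurs on the right only if $40j\le M_t<80j$, which holds in at most seven rounds. So all rounds together move the mean by at most $CG/k$.

Finally, fewer than $40$ of the values $k\beta(\omega)$ are not integers, and their fractional parts sum to an integer. Round that many up and the rest down. This moves the mean by at most $20\gamma_1/k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:noise}}

\begin{proof}
Let $\omega_P=\EE_{(x,y)\sim P}\,y\phi(x)$ and let $\hat\omega$ be the noisy sample mean. By \cite[section 4.3.1]{vRMW}, with probability at least $1-\delta$,
$$
\norm{(1-2\sigma)\omega_P-\hat\omega}_\Hilbert\le\frac2{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}n}.
$$
By (\ref{eq:labels}) and theorem \ref{thm:main}, $\hat\omega$ has a $Cd$-sparse approximation $\tilde\omega$ with $\norm{\hat\omega-\tilde\omega}_\infty\le2\gamma_d(U)$. Hence $|f_P(x)-\tilde f(x)/(1-2\sigma)|\le\Delta$ for all $x$, and $y\tilde f(x)\le0$ implies $yf_P(x)\le\Delta$.
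\end{proof}

\subsection{Proof of Theorem \ref{thm:sv}}

\begin{proof}
Write $\gamma=\gamma_d(U)$ and $f(x)=\ip\omega{\phi(x)}+b$. By lemma \ref{lem:width}, there is a set $T\subseteq U$ of at most $2d+1$ points whose affine hull is within $\sqrt{2d}\,\gamma$ of every point of $U$. Fix $z_0\in T$, and let $\Pi$ be the orthogonal projection onto $\mathrm{span}(T-z_0)$. While some $z\in U$ has
$$
|\ip{\omega-\Pi\omega}{z-z_0}|>\gamma,
$$
add $z$ to $T$ and update $\Pi$. If $\gamma=0$ there is no such $z$. Otherwise, since $\norm{(1-\Pi)(z-z_0)}\le\sqrt{2d}\,\gamma$, each addition increases $\norm{\Pi\omega}^2$ by more than $1/(2d)$. So there are at most $2d-1$ additions. The first claim holds with
$$
\tilde f(x)=\ip{\Pi\omega}{\phi(x)-z_0}+\ip\omega{z_0}+b .
$$

For the second claim, take $T\subseteq U$ with $d+1$ elements and gap $\gamma$. Every labelling of $T$ is separable with margin $\gamma/2$. Let $k=\lfloor(d+1)/10\rfloor-1$, which we may assume is non-negative. The classifiers with a given set of $k$ support vectors form a linear space of dimension at most $k+1$, so they cannot shatter $k+2$ points. By the Sauer--Shelah lemma, classifiers with at most $k$ support vectors in $T$ realize at most
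$$
\binom{d+1}{k}\sum_{i\le k+1}\binom{d+1}{i}\le2^{2h(1/10)(d+1)}<2^{d+1}
$$
labellings. Some labelling is therefore missed.
\end{proof}

\end{document}
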